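\documentclass[twoside,11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\past}{\mathrm{past}}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}

\title{Consistent Distributed Online Prediction:\\
A CAP Theorem for Every Failure Pattern}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A distributed prediction service should behave like a single learner. It
should answer every request immediately, use the same predictor for
simultaneous requests, and have the regret of a serial algorithm. Distributed
mini-batching does this on a reliable network, while its robust variants give
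up the common predictor. We determine the cost of keeping it when messages
can be lost or delayed arbitrarily. The requirement is that two random nodes
out of $k$ serve different predictors with probability at most $\rho$. For
convex Lipschitz losses, we give one algorithm that is optimal on every
failure pattern and at every time. On all but a $\rho$ fraction of the nodes,
its excess loss is within a constant factor of the worst-case excess loss of
any algorithm whose disagreement probability is $O(\log k)$ times smaller,
even one designed for that pattern. No algorithm can avoid this logarithm.
The characterization reveals a threshold. If a small multiple of $\rho k$
nodes is cut off, the others keep the serial regret $O(\sqrt m)$ on $m$
examples. If a large multiple is cut off, their optimal regret in dimension
$d$ becomes $\Theta(\min\{m,\sqrt{dkm}/\rho\})$.
\end{abstract}

\section{Introduction}

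When requests for predictions arrive too quickly for one processor, a load
balancer spreads them over $k$ nodes. The benchmark for such a system is a
single fast processor that sees the entire stream. That processor has regret
$O(\sqrt m)$ on $m$ stochastic examples. It also holds one predictor at a
time, so the answer a client receives does not depend on routing.

The distributed mini-batch algorithm of Dekel, Gilad-Bachrach, Shamir and
Xiao \cite{DMB} has both properties, provided that nothing fails. In
\cite{Robust}, the same authors made it robust in two ways. Their
master-workers variant lets each part of a split network elect its own
master. Their asynchronous variant, ADMB, lets nodes hold different
predictors and keeps $O(\sqrt m)$ regret on the well-behaved nodes. Both
variants lose the common predictor. This leaves open whether a robust system
can really stand in for the single processor, that is, whether it can learn
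while having the following properties:
\begin{itemize}
\item \emph{Consistency}: simultaneous requests are served by the same
predictor.
\item \emph{Availability}: every node answers every request immediately.
\item \emph{Partition tolerance}: both hold whichever messages are lost.
\end{itemize}

For data storage, the CAP theorem \cite{GL02} says that the three analogous
properties are incompatible. A learner has two options that a storage system
lacks. It may serve an old predictor, at some cost in regret. In addition,
disconnected nodes still observe the same distribution, and might reach the
same predictor without communicating. The question for learning is therefore
quantitative. We call an algorithm \emph{$\rho$-consistent} if, under any
failures and at any time, two randomly routed requests meet different
predictors with probability at most $\rho$. We prove the following.
\begin{itemize}
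\item Every failure pattern has an explicit effective sample size $M(t)$,
defined through a logical clock. One $\rho$-consistent algorithm, which does
not know the pattern, has excess loss $O(1/\sqrt{M(t)})$ at time $t$ on all
but a $\rho/5$ fraction of the nodes (\thmref{thm:upper}).
\item On every pattern and at every time, an algorithm whose inconsistency is
smaller by a factor of order $\log k$ has excess loss $\Omega(1/\sqrt{M(t)})$,
even on its best half of the nodes (\thmref{thm:lower}). This holds with
unlimited computation and bandwidth, and for algorithms designed for that
pattern. The factor $\log k$ is necessary (\thmref{thm:log}).
\item For two basic kinds of patterns there is no logarithmic gap
(Thms.~\ref{thm:good} and~\ref{thm:explicit}). If all but $\rho k/10$ nodes
communicate with latency $\tau$, their regret is $O(\sqrt m+k\tau/\rho)$. For
$\tau\le d/\rho$, the second term is needed even in runs where nothing fails.
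If a large multiple of $\rho k$ nodes is cut off, the optimal regret of the
\emph{remaining} nodes is $\Theta(\min\{m,\sqrt{dkm}/\rho\})$.
\end{itemize}
Thus consistency does not affect the order of the regret below the threshold.
Above it, consistency costs more than abandoning cooperation altogether,
which gives regret $O(\sqrt{km})$. In particular, a guarantee like that of
ADMB, which holds for any connected set of well-behaved nodes, requires
giving up the common predictor.

Two lines of work are closest to ours. Varghese and Lynch \cite{VL96} solved
randomized coordinated attack, where \emph{all} nodes must agree on a bit, by
comparing levels of mutual knowledge \cite{HM90} with a random threshold. We
use their random threshold. However, one silent node stops their levels
forever, and their lower bound follows the view of one node at a time, which
our definition does not constrain. Our requirement is nearer to
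almost-everywhere agreement \cite{DPPU88}. Our main technical contributions
are a clock suited to it and a matching argument that removes messages
without a large set of nodes noticing. The second line is replicable learning
\cite{ILPS22,Bun23,HIKLY24}, which corresponds to the pattern in which no
message arrives. We use that case as a building block.

Trade-offs between consistency and latency have been studied for storage
\cite{Abadi12,Rahman17}, where there is no statistical objective.
Optimization under general dependency graphs and varying speeds is studied in
\cite{WWSMS18,TR24,T24}, where nodes need not serve a common predictor. We
know of no earlier characterization of regret under a consistency
requirement and general failures.

In \secref{sec:background} we define the model. In \secref{sec:algorithm} we
present the algorithm, and in \secref{sec:limits} we prove that it is
optimal.

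\section{Background}\label{sec:background}

Predictors lie in a convex body $W\subset\R^d$ of diameter at most $D$, in
which we fix a point $w_0$. The loss $f(w,z)$ is convex and $G$-Lipschitz in
$w$, and the examples $z$ are drawn independently from an unknown
distribution. Let $F(w)=\E_z f(w,z)$, and define the \emph{excess loss}
$\Delta(w)=F(w)-\min_W F$.

There are $k\ge2$ nodes and $n$ rounds, for a total of $m=kn$ examples. At the
\emph{event} $x=(v,t)$, node $v$ reads its incoming messages, predicts
$w_{v,t}$, receives an example, and sends messages. The expected regret on a
set of events is the sum of $\E\Delta(w_{v,t})$ over that set.

A \emph{pattern} $\Pi$ lists the messages that are delivered, as arcs
$(u,s)\to(v,t)$ with $u\ne v$ and $s<t$. It describes topology, latency,
loss and partitions at once. A crashed node is modeled as an isolated one.
The arcs and the successive events of each node generate the causal order
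$\prec$ of \cite{Lamport78}, and we write $\past(x)=\{y:y\prec x\}$. The
\emph{view} of $x$ consists of the examples of $\past(x)$ and the arcs that
end at events $y\preceq x$. An algorithm is any measurable rule that computes
the prediction at $x$ from $x$, its view, and a random seed shared by all
nodes. The pattern is arbitrary, but does not depend on the seed or the
examples.

An algorithm is \emph{$\rho$-consistent} if, for every distribution, pattern
and round $t$,
\begin{equation}\label{eq:consistent}
\Pr\left[w_{U,t}\ne w_{U',t}\right]\le\rho,
\end{equation}
where $U$ and $U'$ are independent uniformly random nodes.

We use two serial learners. The first is averaged online gradient descent,
whose expected excess loss after $N$ examples is at most $GD/\sqrt N$. The
second is replicable in the sense of \cite{ILPS22}. Up to logarithms, its
rate can be obtained from private convex optimization \cite{BFTT19} and the
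conversion in \cite{Bun23}. For completeness we give a direct proof, using
the regularized exponential mechanism and the stability argument of
\cite{GLL22}.

\begin{lemma}\label{lem:replicable}
For every $s\ge1$ and $\delta\in(0,1]$ there is a learner whose expected
excess loss on $s$ examples is at most $4GD\sqrt{d/s}/\delta$, and whose
outputs on two independent samples, with the same seed, differ with
probability at most $\delta$.
\end{lemma}
\begin{proof}
We need three known facts. Let $q\propto e^{-V}$ be a density on $W$, with
$V$ being $a$-strongly convex.
\begin{enumerate}
\item If $p\propto qe^{-\varphi}$ and $\varphi$ is Lipschitz, then
$\frac a2\mathcal W_2(p,q)^2\le \mathrm{KL}(p\|q)\le
\frac1{2a}\E_p\|\nabla\varphi\|^2$, where $\mathcal W_2$ is the Wasserstein
distance \cite{BL00}.
\item $\E_qV\le\min_WV+d$ \cite{dKL18}.
\item One seed can be used to sample from all densities on $W$, so that the
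samples from any two differ with probability at most twice their total
variation distance \cite{AS19}.
\end{enumerate}
Let $F_Z$ be the empirical loss on the sample $Z$. Using the third fact, the
learner samples from
\[
p_Z(w)\propto\exp\left(-\beta\left(F_Z(w)+\tfrac\lambda2\|w-w_0\|^2\right)\right),
\qquad \lambda=\frac{G\sqrt{12d/s}}{\delta D},\quad
\beta=\frac{\delta^2\lambda s}{4G^2}.
\]
Define $p$ in the same way with $F$ in place of $F_Z$. By the first fact,
$\E\,\mathrm{KL}(p\|p_Z)\le\beta G^2/(2\lambda s)=\delta^2/8$. By Pinsker's
inequality, the expected total variation distance between $p$ and $p_Z$ is
at most $\delta/4$. Two runs therefore differ with probability at most
$\delta$.

The first fact also shows that replacing one example moves $p_Z$ by at most
$2G/(\lambda s)$ in $\mathcal W_2$. Exchanging a training example with a
fresh one then gives $\E[F(w)-F_Z(w)]\le2G^2/(\lambda s)$. With the second
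fact, we get
\[
\E\Delta(w)\le\frac{\lambda D^2}2+\frac d\beta+\frac{2G^2}{\lambda s}
\le\frac{\lambda D^2}2+\frac{6dG^2}{\delta^2\lambda s}
=\frac{GD\sqrt{12d/s}}{\delta}.\qedhere
\]
\end{proof}

\section{Consistent Learning with an Elastic Clock}\label{sec:algorithm}

A node that adopts each improved predictor as soon as it arrives may be the
only one to have received it. A node that waits for everyone may wait
forever. Our algorithm, which we call \emph{elastic commit} (EC), lets a node
advance as long as the others lag behind it by little \emph{on average}. The
lag charged to any one node is capped, so a small group cannot hold the
system back. This refines clocks that advance on hearing from a fixed quorum,
such as those of \cite{Ford19}.

\subsection{Description of the EC Algorithm}

The algorithm has one parameter, $h\ge3$. For an event $x=(v,t)$ and a node
$u$, let $x_u$ be the last event of $u$ that satisfies $x_u\preceq x$. In
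particular, $x_v=x$. If there is no such event we write $x_u=\bot$, where
$\bot$ is a dummy symbol with $\past(\bot)=\emptyset$. The \emph{elastic
clock} is defined by $c(\bot)=0$ and
\begin{equation}\label{eq:clock}
c(x)=\max\Big\{c~:~\sum_{u\ne v}\min\big\{(c-c(x_u))_+,\,h\big\}\le k\Big\}.
\end{equation}
The sum is continuous and nondecreasing in $c$. It vanishes at $0$ and tends
to $(k-1)h>k$. Hence $c(x)$ is finite and positive, and the sum equals $k$ at
$c=c(x)$. The clock depends only on the pattern. A node can compute it by
keeping, and forwarding, the latest clock value it knows for each node.

The seed provides an offset $\zeta$, uniform in $(0,h]$, and an independent
uniformly random ranking of the nodes. The \emph{epoch} of $x$ is
$e(x)=\lfloor(c(x)-\zeta)/h\rfloor$. For each $e\ge0$, a node makes a
\emph{proposal} for epoch $e$ at its first event $y$ with $e(y)\ge e$. The
proposal is the output of averaged gradient descent on the examples of
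$\past(y)$, and its \emph{size} is $|\past(y)|$. A node in epoch $e$ considers
the best-ranked proposal it knows for epoch $e-1$. It serves this proposal,
unless its own examples have become numerous enough for replicable learning
to be preferable. See Algorithm~\ref{alg:ec}.

\begin{algorithm}[t]
\DontPrintSemicolon
merge the clock values, proposals and examples in the incoming messages\;
compute $c(x)$ by \eqref{eq:clock}, and let $e:=e(x)$\;
propose for every epoch in $\{0,\ldots,e\}$ for which $v$ has not yet proposed\;
$N_x:=0$\;
\If{$e\ge1$}{
select the known proposal for epoch $e-1$ whose author has the best rank\;
$N_x:=$ the size of that proposal\;}
\eIf{$N_x\ge\max\{1,(t-1)/(h^2d)\}$}
{predict with the selected proposal\;}
{predict by \lemref{lem:replicable}, with $\delta=1/h$, on the $t-1$ examples
of $v$ (use $w_0$ if $t=1$)\;}
receive an example, and forward the known clock values, proposals and examples\;
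\caption{EC Algorithm: Handling the event $x=(v,t)$}\label{alg:ec}
\end{algorithm}

As written, EC forwards examples and uses a sampling step that need not be
efficient. This isolates the cost of consistency from the costs of bandwidth
and computation. After \thmref{thm:good} we describe a version with short
messages and no sampling step, for networks in which most nodes work.

\subsection{Analysis}

For an event $x$ and a node $u$, define the \emph{lag}
$\ell_u(x)=\min\{c(x)-c(x_u),h\}$.

\begin{lemma}\label{lem:clock}
If $y\preceq x$ then $c(y)\le c(x)$. Moreover, the lags are nonnegative and
$\sum_u\ell_u(x)=k$. In particular, at most $k/h$ nodes $u$ have
$c(x_u)\le c(x)-h$.
\end{lemma}
\begin{proof}
We use induction on the round of $x=(v,t)$. Let $y\prec x$ and $u\ne v$.
Either $y_u=\bot$, or $y_u\preceq x_u$ and $x_u$ belongs to an earlier round
than $x$. In both cases $c(y_u)\le c(x_u)$. Hence the sum in
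\eqref{eq:clock}, evaluated at $c=c(y)$, is at most
$\sum_u\min\{(c(y)-c(y_u))_+,h\}=k$, and so $c(y)\le c(x)$. The other claims
follow because the sum in \eqref{eq:clock} equals $k$ at $c=c(x)$.
\end{proof}

Let $c^*(t)=\max_vc(v,t)$. We call a node $v$ \emph{current} in round $t$ if
$c(v,t)>c^*(t)-h$. Define
\begin{equation}\label{eq:M}
N(t)=\min\big\{|\past(y)|~:~c(y)\ge c^*(t)-3h\big\},\qquad
M(t)=\max\Big\{1,\;N(t),\;\frac{t-1}{h^2d}\Big\},
\end{equation}
where $y$ ranges over all events and $\bot$. Informally, $N(t)$ is the amount
of data that had been gathered $3h$ clock units ago. Both quantities depend
only on the pattern, $h$ and $d$, and both are nondecreasing in $t$.

\begin{theorem}\label{thm:upper}
EC is $(5/h)$-consistent. In every pattern and every round $t$, all but at
most $k/h$ nodes are current, and every current node $v$ satisfies
\[
\E\Delta(w_{v,t})\le\frac{4GD}{\sqrt{M(t)}}.
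\]
Moreover, in every pattern, the expected regret over all nodes is
$O(GD\min\{m,h\sqrt{dkm}\})$.
\end{theorem}
\begin{proof}
Fix $t$, and let $x^*$ be an event of round $t$ with clock $c^*(t)$. Every
node $u$ has $c(u,t)\ge c(x^*_u)$, so \lemref{lem:clock} bounds the number of
nodes that are not current.

We turn to consistency. The epochs of $(u,t)$ and $x^*$ differ only if the
interval $(c(u,t),c^*(t)]$ meets $\zeta+h\mathbb Z$. This has probability at
most $\ell_u(x^*)/h$, which averages to $1/h$ over $u$. Hence two random
nodes are in different epochs with probability at most $2/h$.

Now fix $\zeta$, and let $x$ be an event in epoch $e\ge1$. If $x$ does not
know the proposal of $u$ for epoch $e-1$, then
$c(x_u)<\zeta+(e-1)h\le c(x)-h$. There are at most $k/h$ such nodes. Thus $x$
selects the proposal of the top-ranked node of the whole system, except with
probability $1/h$. It follows that, except with probability $4/h$, two random
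nodes select the same proposal or both select none. They then take the same
branch of the algorithm. Their replicable learners disagree with probability
at most $1/h$, which gives a total of $5/h$.

The selected proposal and the branch depend only on the pattern, the offset
and the ranking. The guarantees of the two serial learners, together with
$\Delta\le GD$, therefore give for every $x=(v,t)$
\begin{equation}\label{eq:event}
\E\left[\Delta(w_{v,t})\mid\text{offset, ranking}\right]\le
\frac{4GD}{\sqrt{\max\{1,N_x,(t-1)/(h^2d)\}}}.
\end{equation}
Ignoring $N_x$ and summing over all events gives the last claim.

It remains to show that $N_x\ge N(t)$ if $v$ is current. We may assume that
$N(t)\ge1$, so $c^*(t)>3h$. Then $c(x)>2h$, and hence $e(x)\ge1$. The selected
proposal was made at an event $y$ with
$c(y)\ge\zeta+(e(x)-1)h>c(x)-2h>c^*(t)-3h$, so its size is at least $N(t)$.
\end{proof}

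Following \cite{Robust}, we next consider the regret on a set of well-behaved
nodes. Call a set $S$ \emph{$\tau$-good} if $(u,s)\prec(v,s+\tau)$ for all
$u,v\in S$ and all $s\le n-\tau$. Nothing is assumed about the links of the
other nodes.

\begin{theorem}\label{thm:good}
Let $\rho\in(0,1]$ and $h=5/\rho$. If $S$ is $\tau$-good and
$|S|\ge(1-\rho/10)k$, then the expected regret of EC on the nodes of $S$ is
at most
\[
GD\left(12\sqrt m+\frac{32k\tau}{\rho}\right).
\]
\end{theorem}
\begin{proof}
Let $\underline c(s)$ and $\overline c(s)$ be the smallest and largest clocks
in $S$ in round $s$. By \lemref{lem:clock},
$\underline c(s+\tau)\ge\overline c(s)$. Also,
$\underline c(s+\tau)\ge\underline c(s)+1/2$. Indeed, at that value of $c$,
the nodes of $S$ contribute at most $k/2$ to the sum in \eqref{eq:clock}, and
the at most $k/(2h)$ other nodes contribute at most $h$ each.

Let $x=(v,t)$ with $v\in S$, and suppose that
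$s=t-(1+\lceil6h\rceil)\tau\ge1$. The two inequalities give
$c(x)\ge\overline c(s)+3h$. So $x$ selects a proposal made at an event $y$
with $c(y)>\overline c(s)+h$. All but $k/h$ nodes $u$ have
$c(y_u)>\overline c(s)$, and those that lie in $S$ satisfy $(u,s)\prec y$.
There are at least $(1-\frac3{2h})k\ge k/2$ of them, so $N_x\ge ks/2$. By
\eqref{eq:event}, these rounds contribute at most
$k\sum_{s\le n}4GD\sqrt{2/(ks)}\le12GD\sqrt m$. There are at most
$32\tau/\rho$ earlier rounds, and each contributes at most $kGD$.
\end{proof}

The agreement mechanism by itself needs only short messages. If $x$ uses a
proposal for epoch $e-1$, then every event on a causal path from that
proposal to $x$ is in epoch $e-1$ or $e$. It therefore suffices to forward
$k$ clock values and the best-ranked proposals of the two latest epochs.

Consequently, the mechanism can be wrapped around another distributed
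learner. Each node proposes the current predictor of that learner, and always
serves the selected proposal (or $w_0$ if there is none). The result is
$\rho$-consistent, by the proof of \thmref{thm:upper}. Suppose that the
learner has expected excess loss at most $\varepsilon(s)$ at every event that
follows a round-$s$ event of $S$. Then the last proof bounds the regret on
$S$ by $|S|\sum_{s\le n}\varepsilon(s)+32GDk\tau/\rho$, so consistency adds a
term that does not grow with $m$. ADMB is a natural choice here, since its
update counter never decreases along a message.

\section{The Limits of Consistent Learning}\label{sec:limits}

We now show that $M(t)$ reflects the pattern rather than our algorithm. We
first prove that a consistent algorithm would usually make the same
prediction if all communication, except among $N(t)$ events, were removed.
This part does not involve the loss function. We then bound the accuracy that
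is possible after the removal. Throughout, let $\Lambda=\log_2(2k)$ and
$\epsilon_0=10^{-5}$.

\subsection{Removing Messages Unnoticed}

Fix a pattern $\Pi$ and a round $t$. A \emph{cut} is a set $K$ of events in
rounds at most $t$ that is closed downward under $\prec$. The \emph{full cut}
contains all events in these rounds. Let $K_u$ be the last event of node $u$
in $K$, or $\bot$ if there is none. For a set $R$ of nodes, define the cut
\[
K[R]=\{y~:~y\preceq K_u\text{ for some }u\in R\}.
\]
Every node of $R$ has the same last event in $K$ and in $K[R]$.

Let $\Pi_K$ consist of the arcs of $\Pi$ that end in $K$. Under $\Pi_K$, node
$u$ receives nothing after $K_u$, and everything up to $K_u$ is as in $\Pi$.
Thus its view in round $t$ depends on $K$ only through $K_u$. We run an
algorithm on all the patterns $\Pi_K$ with the same seed and examples, and
let $Y(K)$ be the round-$t$ prediction of a uniformly random node $U$ under
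$\Pi_K$.

The \emph{length} of a step from a cut $K$ to a cut $K'$ is
$k/|\{u:K_u=K'_u\}|$. A \emph{chain} is a sequence of steps that starts at the
full cut, and its length is the sum of their lengths.

\begin{lemma}\label{lem:chain}
Suppose that a chain of length $L$ ends at $K$. Let $V$ be uniform on a set
of at least $k/2$ nodes, independently of $U$. Then every $\rho$-consistent
algorithm satisfies $\Pr[w_{V,t}\ne Y(K)]\le2\rho(L+1)$.
\end{lemma}
\begin{proof}
By \eqref{eq:consistent}, in any pattern, a random node of a set $R$
disagrees with $U$ with probability at most $\rho k/|R|$. In particular, $V$
and $U$ disagree under $\Pi$ with probability at most $2\rho$. For a step
from $K'$ to $K''$, take $R=\{u:K'_u=K''_u\}$. Each node of $R$ makes the same
prediction under both patterns, so $\Pr[Y(K')\ne Y(K'')]\le2\rho k/|R|$.
Summing over the steps proves the lemma.
\end{proof}

\begin{theorem}\label{thm:collapse}
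For every pattern, round $t$ and $h\ge3$, there is a chain of length at most
$31h\Lambda$ that ends at a cut with at most $N(t)$ events.
\end{theorem}

The clock tells us about the past of a single event. Passing directly to such
a past could be noticed by all nodes but one, and would then have length $k$.
The proof gets there by repeated halving instead.

\begin{proof}
We alternate between two operations.

\emph{Narrowing.} From any cut $K$, we can reach $K[\{v\}]$ for some node $v$
with total length at most $2\Lambda$. Start with the set $R$ of all nodes, for
which $K[R]=K$. Split $R$ into two halves $R_1$ and $R_2$. Since
$K[R]=K[R_1]\cup K[R_2]$, the last event of each node in $K[R]$ is also its
last event in $K[R_1]$ or in $K[R_2]$. One of these two cuts therefore agrees
with $K[R]$ on at least $k/2$ nodes, and we step to it with length at most
$2$. After at most $\lceil\log_2k\rceil$ steps, one node remains. The
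resulting cut is empty or has the form $\{y:y\preceq a\}$ for an event $a$.

\emph{Descending.} Let $K=\{y:y\preceq a\}$, so that $K_u=a_u$. Sort the lags
of $a$ as $\ell_{(1)}\ge\cdots\ge\ell_{(k)}$. They sum to $k$, so those that
are at least $1/2$ sum to at least $k/2$. Since $\sum_{i\le k}1/i\le\Lambda$,
there is an $i$ with
\[
g:=\ell_{(i)}\ge\max\left\{\frac12,\frac k{2\Lambda i}\right\}.
\]
Let $R$ consist of the $i$ nodes with the largest lags, and step to $K[R]$.
This step has length at most $k/i\le2\Lambda g$. By \lemref{lem:clock}, every
event of $K[R]$ has clock at most $c(a)-g$.

Together, the two operations lower the largest clock in the cut by at least
$g\in[1/2,h]$, and have length at most $2\Lambda+2\Lambda g\le6\Lambda g$. We
repeat them until the cut is empty or the gains $g$ add up to at least $4h$.
The total gain is at most $5h$, so the completed pairs of operations have
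length at most $30h\Lambda$. If the cut is empty, possibly after one
additional narrowing, we are done.

Otherwise, we have a nonempty cut $K$ whose clocks are all at most
$c^*(t)-4h$. Let $y$ attain the minimum in \eqref{eq:M}. Since clocks of
events are positive, $c(y)-h\ge c^*(t)-4h>0$, and so $y\ne\bot$. The set
$R=\{u:c(y_u)>c(y)-h\}$ has at least $2k/3$ nodes, by \lemref{lem:clock}. For
$u\in R$ we have $c(K_u)<c(y_u)$, so either $K_u=\bot$ or
$K_u\prec y_u\preceq y$. A final step of length at most $3/2$ therefore leads
to $K[R]\subseteq\past(y)$.
\end{proof}

\subsection{Learning with Few Shared Examples}

All our lower bounds use the linear loss
\[
W=[-1,1]^d,\qquad f(w,z)=-\frac1d\langle w,\mathrm{sign}(z)\rangle,\qquad z\in\R^d .
\]
Here $G=1/\sqrt d$ and $D=2\sqrt d$, and other values follow by scaling. The
loss is smooth, so the bounds also apply under the assumptions of
\cite{DMB,Robust}. The \emph{instance of scale $\gamma$} draws
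$\theta\sim\Ncal(0,\gamma^2I)$ once, and then draws examples from
$\Ncal(\theta,I)$. A lower bound in expectation over $\theta$ implies the same
bound for some fixed $\theta$.

The next lemma is a replicability lower bound in the spirit of
\cite{Bun23,HIKLY24}, in which the runs may also share examples. Its proof
uses the rotation argument of Kindler and O'Donnell \cite{KO12}.

\begin{lemma}\label{lem:statistical}
Consider a $\rho$-consistent algorithm with $\rho\le\epsilon_0$, a cut $K$ for
round $t$, and the instance of scale
\[
0<\gamma\le\frac{\epsilon_0}{\sqrt{\max\{1,|K|,\rho^2t/d\}}}.
\]
Then every random predictor $Y$ with $\Pr[Y\ne Y(K)]\le\epsilon_0$ satisfies
$\E\Delta(Y)\ge\gamma GD/8$.
\end{lemma}
\begin{proof}
Under $\Pi_K$, the prediction of node $u$ depends on the seed, the examples
of $K$, and the examples of $u$ outside $K$. Pad the latter with unused
examples to a sample $Z_u$ of size $t$. Split $Z_u$ into its mean $\bar Z_u$
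and its residuals, which are independent of everything else. Let $\omega$
consist of the seed, $U$, the examples of $K$, and the residuals of $Z_U$.
Given $\omega$, we have
\[
\theta\sim\Ncal(\hat\theta,\nu^2I),\qquad
\nu^2=\frac{\gamma^2}{1+|K|\gamma^2},\qquad
X:=\frac{\bar Z_U-\hat\theta}{\sqrt{\nu^2+1/t}}\sim\Ncal(0,I),
\]
where $\hat\theta$ is the posterior mean. Moreover, $Y(K)=A_\omega(X)$ for
some function $A_\omega$. Define $H\in[0,\infty]$ so that $e^{-H}$ is the
Gaussian measure of the level set of $A_\omega$ that contains $X$.

We first show that consistency makes $H$ small. Obtain $X'$ by redrawing
$\bar Z_U$ given $\theta$. Each of $A_\omega(X)$ and $A_\omega(X')$ differs
from the prediction of a random node other than $U$ with probability at most
$\rho k/(k-1)\le2\rho$. Hence $\Pr[A_\omega(X)\ne A_\omega(X')]\le4\rho$.
Given $\omega$, the vectors $X$ and $X'$ are jointly Gaussian, with
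correlation $\cos\phi=t\nu^2/(1+t\nu^2)$ in each coordinate. Here
$\phi\in(0,\pi/2)$ and $\phi^2\ge2(1-\cos\phi)\ge2/(1+t\gamma^2)$. Let
$j=\lceil1/(2\phi\sqrt d)\rceil$, so that
\[
j\le2+\gamma\sqrt{t/d},\qquad \frac1{2\sqrt d}\le j\phi\le\frac\pi2 .
\]
Let $X^{(i)}=\cos(i\phi)X+\sin(i\phi)X^\perp$, where $X^\perp$ is an
independent standard Gaussian. Given $\omega$, each consecutive pair is
distributed as $(X,X')$. Thus
$\Pr[A_\omega(X)\ne A_\omega(X^{(j)})]\le4j\rho$.

By hypercontractivity \cite[Ch.~11]{OD14}, two standard Gaussian vectors with
correlation $r\in[0,1)$ both fall in a set of measure $b$ with probability at
most $b^{2/(1+r)}$. For $r=\cos(j\phi)$, the exponent is
$1+\tan^2(j\phi/2)\ge1+1/(16d)$. We sum this over the level sets of positive
measure. The others contribute nothing, since $X^{(j)}$ has a density given
$X$. We obtain $1-4j\rho\le\E e^{-H/(16d)}$. Since $1-e^{-1/16}\ge1/17$,
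concavity gives
\begin{equation}\label{eq:entropy}
\eta:=\E\min\{1,H/d\}\le68j\rho\le204\,\epsilon_0 .
\end{equation}

Next we show that this limits the accuracy. Let
$\mu=\E[\mathrm{sign}(z)\mid\theta]$, so that
$\Delta(w)=\frac1d(\|\mu\|_1-\langle w,\mu\rangle)$. We have
$\mu_i=2\Phi(\theta_i)-1$, where $\Phi$ is the Gaussian distribution function.
This function of $\theta_i$ is odd, $1$-Lipschitz, and concave on
$[0,\infty)$. It maps a standard Gaussian to a uniform variable on $[-1,1]$.
As $\gamma\le1$, it follows that $\E|\mu_i|\ge\gamma/2$ and
$\E\mu_i^2\le\gamma^2$.

Write $\E[\mu\mid\omega,X]=\E[\mu\mid\omega]+\psi(X)$. Oddness and the
Lipschitz property give $|\E[\mu_i\mid\omega]|\le|\hat\theta_i|$, and
$\E\hat\theta_i^2=\gamma^2-\nu^2\le|K|\gamma^4$. So the first term contributes
at most $\gamma^2\sqrt{|K|}\le\epsilon_0\gamma$ to
$\frac1d\E\langle Y(K),\mu\rangle$.

Given $\omega$ and $X$, the vector $\theta$ is Gaussian with a fixed
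covariance and with mean $\hat\theta+aX$, where $0\le a\le\nu\le\gamma$. Hence,
given $\omega$, each $\psi_i$ is a centered $\gamma$-Lipschitz function of
$X_i$. For a fixed $w\in W$, the variable $\frac1d\langle w,\psi(X)\rangle$ is
therefore sub-Gaussian with variance proxy $\gamma^2/d$. Its conditional mean
on a set of measure $e^{-H}$ is then at most $\gamma\sqrt{2H/d}$. Thus the
level sets with $H\le d$ contribute at most $\gamma\sqrt{2\eta}$. The event
$H>d$ has probability at most $\eta$, and $\E\psi_i^2\le\gamma^2$, so by
Cauchy--Schwarz it contributes at most $\gamma\sqrt\eta$.

Finally, replacing $Y(K)$ by $Y$ changes $\frac1d\E\langle Y(K),\mu\rangle$ by
at most $2\gamma\sqrt{\epsilon_0}$, again by Cauchy--Schwarz. With
\eqref{eq:entropy},
\[
\E\Delta(Y)\ge\gamma\left(\frac12-\epsilon_0-3\sqrt{204\,\epsilon_0}
-2\sqrt{\epsilon_0}\right)\ge\frac\gamma4=\frac{\gamma GD}8 .\qedhere
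\]
\end{proof}

\subsection{Optimality of the EC Algorithm}

We can now prove the counterpart of \thmref{thm:upper}.

\begin{theorem}\label{thm:lower}
Fix $k\ge2$, $d\ge1$, $h\ge3$ and any pattern, and consider any
$\rho$-consistent algorithm with $\rho\le\epsilon_0/(64h\Lambda)$. For every
round $t$ and every set $S$ of at least $k/2$ nodes, there is a distribution
for which
\[
\frac1{|S|}\sum_{v\in S}\E\Delta(w_{v,t})\ge
\frac{\epsilon_0}{8}\cdot\frac{GD}{\sqrt{M(t)}} .
\]
Moreover, there is a distribution for which the expected regret on the
events of current nodes is at least
\[
\frac{\epsilon_0}{16(1+\ln n)}\sum_{t=1}^n\frac{kGD}{\sqrt{M(t)}}.
\]
\end{theorem}

The first bound matches EC up to a constant in every round, and the second
matches its regret up to $O(\log n)$. The algorithm may be designed for the
given pattern, and it needs to be consistent only on patterns obtained by
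losing further messages. For $\rho=0$ we can let $h\to\infty$, which gives
linear regret. This is the analogue of the classical CAP theorem.

\begin{proof}
Take the instance of scale $\gamma=\epsilon_0/\sqrt{M(t)}$. In any round
$s\le t$, \thmref{thm:collapse} provides a cut $K$ with
$|K|\le N(s)\le M(t)$. We also have $\rho^2s/d\le M(t)$. By
\lemref{lem:chain}, a random node of any set of at least $k/2$ nodes disagrees
with $Y(K)$ with probability at most $2\rho(31h\Lambda+1)\le\epsilon_0$. By
\lemref{lem:statistical}, its expected excess loss is at least $\gamma GD/8$.
Taking $s=t$ proves the first claim.

Summing over the current nodes in all rounds $s\le t$ gives regret at least
$\epsilon_0kGD\,t/(16\sqrt{M(t)})$. The second claim follows by choosing the
best $t$, since $\sum_tM(t)^{-1/2}\le(1+\ln n)\max_tt/\sqrt{M(t)}$.
\end{proof}

For latency and for partitions there are shorter chains, and both logarithms
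disappear.

\begin{theorem}\label{thm:explicit}
Let $0<\rho\le\epsilon_0/24$, and let $S$ be a set of at least $k/2$ nodes.
For every $\rho$-consistent algorithm, there is a distribution for which the
expected regret on $S$ is
\begin{enumerate}
\item $\Omega\big(GD(\sqrt m+\min\{m,k\tau/\rho\})\big)$, if every message
takes at least $\tau$ rounds and $\tau\le d/\rho$;
\item $\Omega\big(GD\min\{m,\sqrt{dkm}/\rho\}\big)$, if at least
$4\rho k/\epsilon_0$ nodes lie outside $S$ and none of their messages reaches
$S$.
\end{enumerate}
\end{theorem}

These bounds match \thmref{thm:good} and the last claim of
\thmref{thm:upper}, with $h=5/\rho$. In the second case, even instantaneous
communication within $S$ improves the regret by no more than a constant
factor.

\begin{proof}
In each case we exhibit chains with $2\rho(L+1)\le\epsilon_0$, and apply
Lemmas~\ref{lem:chain} and~\ref{lem:statistical} round by round.

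For the first claim, the chain with no steps and $\gamma=\epsilon_0/\sqrt m$
give $\Omega(GD\sqrt m)$. Next, split the nodes into halves $R_1$ and $R_2$.
If a cut $K$ lies in rounds at most $s$, then $K[R_1][R_2]$ lies in rounds at
most $s-\tau$, and these two steps have length at most $5$. So in each round
$t\le\epsilon_0\tau/(20\rho)$, a chain of length at most
$5+\epsilon_0/(4\rho)$ ends at the empty cut. In these rounds
$\rho^2t/d\le1$, and $\gamma=\epsilon_0$ gives
$\Omega(GD\min\{m,k\tau/\rho\})$. We take the larger of the two bounds.

For the second claim, let $K$ be the full cut of any round. The cut $K[S]$
contains no event of a node outside $S$, so it agrees with the empty cut on
all those nodes. Hence the chain $K,K[S],\emptyset$ has length at most
$2+\epsilon_0/(4\rho)$. We take $\gamma=\epsilon_0\min\{1,\sqrt{d/n}/\rho\}$.
\end{proof}

Our last result shows that the factor $\Lambda$ between
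Thms.~\ref{thm:upper} and~\ref{thm:lower} cannot be removed, either by
changing the algorithm or by changing the definition of $M(t)$.

\begin{theorem}\label{thm:log}
There is a constant $\rho_0>0$ for which the following holds. Let $k$ be a
sufficiently large multiple of $4$. There is a round $t=O(\log k)$ such that,
for $d\ge t$ and every $\rho_0$-consistent algorithm, some pattern has two
properties:
\begin{enumerate}
\item On every set of at least $k/2$ nodes, the algorithm has average excess
loss $\Omega(GD)$ in round $t$, for some distribution.
\item Another algorithm, which is $O(1/\log k)$-consistent, has expected
excess loss at most $GD/\sqrt k$ at every node in round $t$, for every
distribution.
\end{enumerate}
\end{theorem}
\begin{proof}
Call a graph on the nodes \emph{expanding} if every set of $ak$ nodes has at
least $a(1-a)k/30$ neighbors outside it. With probability $1-O(1/k)$, the
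union of three random perfect matchings has second eigenvalue at most $2.9$
\cite{Friedman08}, and is then expanding. Choose $T=\Theta(\log k)$ so that
any $T$ successive expanding graphs carry information from every node to
every node. Let $t=2T+1$, and let $\Gamma_1,\ldots,\Gamma_{2T}$ be independent
random graphs as above. The pattern $\Pi$ has an arc $(u,s)\to(v,s+1)$
whenever $u$ and $v$ are adjacent in $\Gamma_s$. With probability $1-o(1)$,
all these graphs are expanding.

We first prove the second property for any fixed $\Pi$ whose graphs are all
expanding. In an arbitrary run, let $A_s$ be the set of nodes $v$ such that
all the arcs that the view of $(v,s+1)$ contains under $\Pi$ were delivered.
A node can tell whether it belongs to $A_s$. If it does and $s\ge T$, then it
knows the $k$ examples of the first round. The algorithm uses the seed to
draw $s$ uniformly from $\{T+1,\ldots,2T\}$. In round $t$, the nodes of $A_s$
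serve the output of gradient descent on those $k$ examples. All other
predictions are $w_0$. Under $\Pi$, every node belongs to $A_s$, which gives
the stated loss.

In any run, $A_{s-1}$ contains $A_s$ and its neighbors in $\Gamma_s$. Writing
$a_s=|A_s|/k$, we get $a_s(1-a_s)\le30(a_{s-1}-a_s)$. The inconsistency is
therefore at most $\frac1T\sum_s2a_s(1-a_s)\le60/T$.

For the first property, take the instance of scale $\epsilon_0$. Let
$\Pi^{(s)}$ be the random pattern that uses only $\Gamma_1,\ldots,\Gamma_s$,
and let $Y_s$ be the round-$t$ prediction of a random node under it. Put
$r=\lfloor\frac1{20}\log_2k\rfloor$, and let $s<s'\le s+r$. Define a hybrid
pattern that uses $\Gamma_1,\ldots,\Gamma_s$, and then, in each of the rounds
$s+1,\ldots,s'$, uses three random perfect matchings of one random half $R$
of the nodes.

In the hybrid, the view of a random node outside $R$ is distributed as under
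$\Pi^{(s)}$. The view of a random node in $R$ is within total variation
distance $o(1)$ of that under $\Pi^{(s')}$. To see this, trace its past
backward through the rounds $s',\ldots,s+1$. This exposes at most
$4^r\le k^{0.1}$ matching partners. In both models they are all new nodes with
probability $1-O(k^{-0.8})$. In that case they form the same tree, whose labels
are uniformly random by symmetry. The earlier graphs are independent of this
tree and have the same law in both models.

By consistency, random nodes inside and outside $R$ disagree with probability
at most $2\rho_0$. So the laws of $(Y_s,\theta)$ and $(Y_{s'},\theta)$ are
within distance $2\rho_0+o(1)$. Applying this $\lceil2T/r\rceil=O(1)$ times,
the laws of $(Y_{2T},\theta)$ and $(Y(\emptyset),\theta)$ are within
$O(\rho_0)+o(1)$. Conditioning on expansion adds $o(1)$. Restricting the random
node to a set of at least $k/2$ nodes, chosen for each pattern to minimize the
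average expected loss, adds $2\rho_0$. For small $\rho_0$ and large $k$ the
total is at most $\epsilon_0$, so we can couple the two predictors given
$\theta$ and apply \lemref{lem:statistical}. This gives excess loss
$\Omega(GD)$ on average over the expanding patterns, and hence for one of
them.
\end{proof}

\end{document}
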